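\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\bb}{\boldsymbol{\beta}}
\newcommand{\bd}{\boldsymbol{\delta}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\bZ}{\boldsymbol{Z}}
\newcommand{\bS}{\boldsymbol{\Sigma}}
\newcommand{\sR}{\mathsf{R}}
\newcommand{\sJ}{\mathsf{J}}
\newcommand{\sQ}{\mathsf{Q}}
\newcommand{\supp}{\mathrm{supp}}
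\newcommand{\dd}{\,\mathrm{d}}

\title{\bf A short proof of the error bound for invariant quantile regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Kernel-Smoothed Invariant Quantile Regression (KS-IQR) estimator of Fu and Jiang minimizes a pooled quantile loss plus a discontinuous penalty on the scores of the selected variables. We give a short, self-contained proof of its non-asymptotic $\ell_2$ error bound and variable selection property. We round the estimator to a finite net without changing its support, and expand the penalty as a single squared norm. This yields one inequality, valid over the whole parameter ball, from which both the exclusion of endogenous variables and the rate follow. The only concentration tools are the scalar Hoeffding and Bernstein inequalities. No curvature of the empirical loss and no local analysis of the penalized objective are needed. The argument also removes three of the eight terms in the original bound and most of the restrictions on the bandwidth.
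\end{abstract}

\section{Introduction}\label{sec1}
When data come from several environments, a covariate may predict the response only through an association with the noise that changes from one environment to the next. Pooled regression uses such a covariate and is biased as a result. Invariance methods avoid this by looking for a relationship that holds in every environment. \citet{fu2026} apply this idea to regression quantiles \citep{koenker1978}. Their main theorem bounds the $\ell_2$ error of the Kernel-Smoothed Invariant Quantile Regression (KS-IQR) estimator, with a leading stochastic term governed by the total sample size.

Three features make such a bound delicate. The objective is neither convex nor continuous, so its behavior near the true parameter does not locate a global minimizer. The quantile risk is curved only locally. Finally, the scores are squared before they are averaged over environments, so the noise in the penalty does not shrink as environments are added. This paper shows that one elementary inequality deals with all three. We begin with the earlier work on which it draws.

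\subsection{Related Work}\label{sec1.1}
Invariant causal prediction was introduced by \citet{peters2016}. The penalty studied here is the focused invariance regularizer that \citet{fan2024} proposed for least squares. Related estimators are analyzed by \citet{gu2025} for nonparametric regression and by \citet{zhang2026} for coefficient and risk invariance. For generalized linear models, \citet{feng2026} obtain an error bound under local strong convexity, coercivity and an entropy condition on a class of Hessians. Their bound contains a term of the order of the single-environment rate, so it is not of the pooled type considered here.

The theorem that we reprove is Theorem~4.3 of \citet{fu2026}, together with its consequence, their Theorem~4.4. We know of no proof other than theirs. It passes through a local quadratic lower bound for the penalized population objective (their Theorem~4.2), which holds in a ball whose radius is proportional to the bandwidth and weighs the penalty against the endogeneity bias of each support. The details are in a supplement that we have not seen, so our comparison rests on the statements and the route described in their main text. Individual estimates below may have counterparts there. In particular, the form of their rate suggests a covering argument and a bound like our \eqref{eq:incr}.

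Several of our ingredients are borrowed. From \citet{fan2024} we take the ideas of bounding the penalty from one side only and of counting omitted variables through the minimum signal. Splitting a quadratic moment criterion into signal, cross term and noise is familiar from the generalized method of moments \citep{han2006}. Our lower bound for the risk uses the decomposition of \citet{knight1998} and the convexity argument of \citet{belloni2011}. The bias and moment calculations are standard for smoothed quantile regression \citep{fernandes2021,tan2022,he2023}. The last two papers also rely on local strong convexity of the empirical loss, which we do not need.

\subsection{Model Formulation and Our Contributions}\label{sec1.2}
Let $\cE$ be a set of $m$ equally weighted environments, each with $n$ observations $(\bx_i^{(e)},y_i^{(e)})\in\mathbb{R}^p\times\mathbb{R}$ from a law $\mu^{(e)}$, and let $N=nm$. This is the setting of the theorem of \citet{fu2026}. For a fixed $\tau\in(0,1)$, the model is
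\begin{equation}\label{eq:model}
y^{(e)}=\bb^{*\top}\bx^{(e)}+\varepsilon^{(e)},\qquad \PP\big(\varepsilon^{(e)}\le0\mid\bx^{(e)}_{S^*}\big)=\tau,\qquad e\in\cE,
\end{equation}
where $S^*=\supp(\bb^*)$. We write $(\bx,\varepsilon)$ for a draw from the uniform mixture of the environments. The endogenous variables are indexed by
\[
G=\big\{j\in[p]:\E[\{\mathbf{1}(\varepsilon\le0)-\tau\}x_j]\ne0\big\},
\]
which is disjoint from $S^*$ by \eqref{eq:model}. Our contributions are as follows.
\begin{itemize}
\item \textbf{One inequality for selection and estimation.} Proposition~\ref{prop:basic} applies to a minimizer wherever it lies. It takes the place of a local theory of the penalized objective, and both conclusions follow from it in a few lines.
\item \textbf{Concentration at fixed points only.} Every probability estimate is a union bound over finitely many scalar inequalities. There is no chaining, peeling or concentration of Hessians.
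\item \textbf{A stronger statement.} Theorem~\ref{thm:main} has fewer hypotheses and a smaller bound than the original result, which we recover in Corollary~\ref{cor:FJ}.
\end{itemize}

\noindent\textbf{Notation:} Let $[p]=\{1,\dots,p\}$, $s^*=|S^*|$ and $\beta_{\min}=\min_{j\in S^*}|\beta_j^*|$. Terms divided by $\beta_{\min}$ are zero if $S^*=\emptyset$. We write $\wedge$ and $\vee$ for minimum and maximum. The letter $C$ denotes constants that depend only on $(\lambda_L,\lambda_U,\sigma_x,k_2,k_u,f_l,f_u,l_0)$ and on the number $M$ in Section~\ref{sec3}, and $a\lesssim b$ means $a\le Cb$. The small constant $c\le1/3$ depends on the same quantities and is chosen last.

\section{Problem Setup and the KS-IQR Estimator}\label{sec2}
\subsection{Smoothed Quantile Loss and Its Score}
Let $\rho_\tau(u)=u\{\tau-\mathbf{1}(u<0)\}$. For a symmetric density $K$ and a bandwidth $h>0$, put
\[
\ell_h(u)=\int\rho_\tau(u+hw)K(w)\dd w,\qquad \phi(u)=-\ell_h'(-u)=\int_{-\infty}^{u/h}K(w)\dd w-\tau .
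\]
The function $\phi$ is nondecreasing and $|\phi|\le1$. The pooled loss and the score of environment $e$ are
\[
\hat\sR_h(\bb)=\frac1N\sum_{e\in\cE}\sum_{i=1}^n\ell_h\big(y_i^{(e)}-\bb^\top\bx_i^{(e)}\big),\qquad
\hat\bg^{(e)}(\bb)=\frac1n\sum_{i=1}^n\phi\big(\bb^\top\bx_i^{(e)}-y_i^{(e)}\big)\bx_i^{(e)} .
\]
Their expectations are denoted by $\sR_h(\bb)$ and $\bg^{(e)}(\bb)$. Only differences of losses occur below, so no moment of the noise is required.

\subsection{The Invariance Penalty as a Squared Norm}
For arrays $\bv=(\bv^{(e)})_{e\in\cE}$ of vectors in $\mathbb{R}^p$, set $\langle\bv,\bw\rangle=m^{-1}\sum_e\bv^{(e)\top}\bw^{(e)}$ and $\|\bv\|^2=\langle\bv,\bv\rangle$. Let $\bv_S$ be the array with all coordinates outside $S$ set to zero. The empirical and population penalties are then
\[
\hat\sJ_h(\bb)=\|\hat\bg(\bb)_S\|^2,\qquad \sJ_h(\bb)=\|\bg(\bb)_S\|^2,\qquad S=\supp(\bb).
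\]
With $\Theta=\{\bb:\|\bb\|_2\le C_{n,p}\}$ and $\gamma\ge1$, the KS-IQR estimator is any
\[
\hat\bb\in\mathop{\arg\min}_{\bb\in\Theta}\hat\sQ_h(\bb),\qquad \hat\sQ_h=\hat\sR_h+\gamma\hat\sJ_h .
\]
It exists because $\hat\sQ_h$ is lower semicontinuous. Writing $\bZ=\hat\bg-\bg$ for the noise in the scores, we have
\begin{equation}\label{eq:expand}
\hat\sJ_h(\bb)=\sJ_h(\bb)+2\langle\bg(\bb)_S,\bZ(\bb)\rangle+\|\bZ(\bb)_S\|^2 .
\end{equation}

\section{Theoretical Analysis}\label{sec3}
\subsection{Effect of Smoothing: A Global Lower Bound for the Risk}
We work under the following conditions.

\begin{assumption}\label{as1}
The $N$ observations are independent, and those of environment $e$ have law $\mu^{(e)}$.
\end{assumption}

\begin{assumption}\label{as2}
For each $e$, the eigenvalues of $\bS^{(e)}=\E[\bx^{(e)}\bx^{(e)\top}]$ lie in $[\lambda_L,\lambda_U]\subset(0,\infty)$, and $\PP(|\bv^\top(\bS^{(e)})^{-1/2}\bx^{(e)}|\ge u)\le2\exp\{-u^2/(2\sigma_x^2)\}$ for all unit vectors $\bv$ and all $u>0$.
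\end{assumption}

\begin{assumption}\label{as3}
The kernel $K$ is a symmetric probability density bounded by $k_u$, and $k_2=\int w^2K(w)\dd w<\infty$.
\end{assumption}

\begin{assumption}\label{as4}
Almost surely, (i) the density of $\varepsilon$ given $\bx$ is $l_0$-Lipschitz and is at least $f_l>0$ at zero; (ii) for each $e$, the density of $\varepsilon^{(e)}$ given $\bx_{S^*}^{(e)}$ is $l_0$-Lipschitz; (iii) for each $e$, the density of $\varepsilon^{(e)}$ given $\bx^{(e)}$ is bounded by $f_u$.
\end{assumption}

\begin{assumption}[Identification Condition]\label{as5}
We have $\bb^*\in\Theta$ and
\[
s_-:=\inf\{\sJ_h(\bb):\bb\in\Theta,\ \supp(\bb)\cap G\ne\emptyset\}>0 .
\]
\end{assumption}

These conditions are contained in Assumptions 4.1--4.5 of \citet{fu2026}, whose environment-averaged density is the density in (i). We do not use their lower bound on $K$, their Assumption 4.4(v), or their restriction $\log m\lesssim p$. As in that paper, conditions involving $s_-$ are void when $G=\emptyset$.

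\begin{proposition}[Population Bounds]\label{prop:pop}
Under Assumptions \ref{as2}--\ref{as4}, $\sJ_h(\bb^*)\lesssim h^4$. Moreover, if $\supp(\bb)\cap G=\emptyset$ and $d=\|\bb-\bb^*\|_2$, then
\begin{equation}\label{eq:pop}
d^2\wedge d\lesssim\sR_h(\bb)-\sR_h(\bb^*)+C(h\wedge h^2d).
\end{equation}
\end{proposition}

The curvature in \eqref{eq:pop} is that of the unsmoothed risk. This is why there is no restriction on $d$ or $h$.

\subsection{A Basic Inequality on a Support-Preserving Net}
For $t\ge1$, let $\xi_t=p(\log C_{n,p}\vee\log N\vee\log p)+t$, and define
\[
\eta=\sqrt{\frac{\xi_t}{N}},\qquad
\zeta=\sqrt{\frac{\xi_t}{nh}}+\frac{\xi_t}{nh},\qquad
\vartheta=\frac{\sqrt{s^*}}{n\beta_{\min}}+\zeta\sqrt{\frac{s^*}{n}+\frac tN}.
\]
Fix any number $M\ge1$.

\begin{proposition}[Basic Inequality]\label{prop:basic}
Let Assumptions \ref{as1}--\ref{as5} hold, with $\xi_t\le cN$ and $h\ge1/(MN)$. With probability at least $1-3e^{-t}$, every minimizer $\hat\bb$ is within distance $N^{-5}$ of some $\bb\in\Theta$ that has the same support and satisfies
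\begin{equation}\label{eq:basic}
\sR_h(\bb)-\sR_h(\bb^*)+\frac\gamma2\sJ_h(\bb)\lesssim\eta d+\gamma(\eta^2+h^4)+\gamma\Big(\frac{s^*}{n}\wedge\vartheta d\Big),
\end{equation}
where $d=\|\bb-\bb^*\|_2$.
\end{proposition}

The idea can be read from \eqref{eq:expand}. At a fixed $\bb$, the cross term is an average of $N$ independent variables, and half of $\sJ_h(\bb)$ absorbs it at a cost of order $\eta^2$. The last term can be much larger than $\eta^2$, but all that matters is how far it can fall below its value at $\bb^*$. This deficit has one bound that is free of $d$ and one that is proportional to $d$, as does the smoothing error in \eqref{eq:pop}. The bounds free of $d$ exclude $G$ and show that $d\lesssim1$. The other two then give the rate.

\subsection{Non-asymptotic Estimation and Variable Selection}

\begin{theorem}[$\ell_2$ Error Bound and Variable Selection]\label{thm:main}
Let Assumptions \ref{as1}--\ref{as5} hold, let $t,\gamma\ge1$, and put $\Delta=\eta^2+h^4+s^*/n$. Suppose that
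\begin{equation}\label{eq:cond}
\xi_t\le cN,\qquad h\ge\frac1{MN},\qquad\gamma\Delta\le M,\qquad\Delta\le cs_-,\qquad\gamma\ge\frac{16\lambda_U^{1/2}C_{n,p}}{s_-}.
\end{equation}
Then, with probability at least $1-3e^{-t}$, every minimizer satisfies $\supp(\hat\bb)\subseteq G^c$ and
\[
\|\hat\bb-\bb^*\|_2\le C\kappa_0,\qquad\kappa_0:=\gamma^{1/2}(h^2+\eta)+\gamma\vartheta .
\]
On the same event, $S^*\subseteq\supp(\hat\bb)$ if $C\kappa_0<\beta_{\min}$.
\end{theorem}

To state the original result, let $a=s^*+t+\log(2m)$ and $a'=s^*+t+1+\log m$. The threshold $\gamma^*$ of \citet{fu2026} is zero if $G=\emptyset$. Otherwise it is a maximum of two quantities, one of which is at least $16\sqrt2\lambda_U^{1/2}C_{n,p}/s_-$. We use nothing else about it.

\begin{corollary}[Theorems 4.3 and 4.4 of Fu and Jiang]\label{cor:FJ}
Let Assumptions \ref{as1}--\ref{as5} hold and let $t>0$. Suppose that $\gamma\ge\gamma^*\vee1$, $n\gtrsim\gamma\xi_t\vee\gamma^2a'$, $h\le f_l/(2l_0)$, and
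\begin{gather*}
\sqrt{\frac{\gamma\xi_t}{N}}\vee\frac{p\log p}{N}\vee\gamma\sqrt{s^*}\,\frac{t+\log(2ms^*)}{n\beta_{\min}}\lesssim h\lesssim\gamma^{-1/2}\wedge\frac{n}{\{\xi_t+\log(2m)\}\gamma^2},\\
h\gtrsim\Big(\frac{\gamma^2\xi_ta}{n^2}\Big)^{1/3}\vee\Big(\frac{\gamma^2\xi_t^2a}{n^3}\Big)^{1/4},\qquad
\frac{\xi_t}{N}+\frac{a'}{n}+h^4\le cs_- .
\end{gather*}
Here the constant in $n\gtrsim\gamma\xi_t$ is sufficiently large and $c$ is sufficiently small, while the other implied constants may be fixed arbitrarily. Then, with probability at least $1-10e^{-t}$, we have $\|\hat\bb-\bb^*\|_2\le C\kappa$, where
\begin{align*}
\kappa={}&\gamma^{1/2}h^2\vee\sqrt{\frac{\gamma\xi_t}{N}}\vee\gamma\sqrt{s^*}\,\frac{t+\log(ms^*)}{n\beta_{\min}}\vee\frac{\gamma(\xi_ta)^{1/2}}{nh^{1/2}}\vee\frac{\gamma\xi_ta^{1/2}}{n^{3/2}h}\\
&\vee\gamma\Big(\frac{\xi_th^3}{n}\Big)^{1/2}\vee\frac{\gamma\xi_th}{n}\vee\gamma^{1/2}h\Big(\frac{a'}{n}\Big)^{1/4}.
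\end{align*}
On the same event, $S^*\subseteq\supp(\hat\bb)\subseteq G^c$ if $\kappa^2\le c\beta_{\min}^2$.
\end{corollary}

The last three terms of $\kappa$, and the factor $t+\log(ms^*)$ in the third, are absent from $\kappa_0$. For example, suppose that \eqref{eq:cond} holds with $\gamma\lesssim1$ and $\beta_{\min}^2\gtrsim ms^*/(n\xi_t)$. Theorem~\ref{thm:main} then gives the pooled rate $(\xi_t/N)^{1/2}$ whenever $(ms^*+\xi_t)/n\lesssim h\lesssim(\xi_t/N)^{1/4}$.

\begin{remark}
\citet{fu2026} leave their implied constants unspecified. Any valid choice must make $\xi_t/N$ small, as ours does. To see this, take $p=m=\gamma=1$, $x\equiv1$, $\beta^*=1$, $\tau=1/2$, $C_{n,p}=2n$, $t=3n$ and a fixed $h$. Let $\varepsilon$ be a mixture of unit-variance normal laws with means $0,n,-n$ and weights $\frac12,\frac14,\frac14$. Then $G=\emptyset$, $\xi_t\le4N$ and $\kappa=O(1)$. With probability at least $8^{-n}$, which exceeds $10e^{-t}$ for $n\ge3$, all the errors are at least $n$. On that event $\hat\beta\ge n$ for large $n$, because the loss and the squared score both decrease on $[-2n,n]$, and the loss at $0$ exceeds the loss at $n$ by more than the largest possible penalty.
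\end{remark}

\section{Conclusion}\label{sec4}
The guarantees for KS-IQR follow from the growth of the pooled quantile risk and one expansion of a square. Rounding to a net costs nothing in the rate, because the logarithm of the size of the net is of order at most $\xi_t$, a quantity already present in the original theorem. For the same reason, our argument cannot remove the logarithmic factor from $\xi_t$. We also do not claim that the negative powers of $h$ in $\vartheta$ are necessary. Both questions call for a finer analysis of the last term of \eqref{eq:expand}.

\appendix
\section{Supplementary Material: Proofs}\label{secA}
\subsection{Standard Tools}
Let $\|X\|_{\psi_2}=\inf\{b>0:\E\exp(X^2/b^2)\le2\}$. By Assumption~\ref{as2} and \citet[Proposition 2.5.2]{vershynin2018}, we have $\|\bv^\top\bx^{(e)}\|_{\psi_2}\lesssim\|\bv\|_2$ and $\E|\bv^\top\bx^{(e)}|^k\le(C\sqrt k\|\bv\|_2)^k$ for all $k\ge1$. We use three other textbook facts. In the first two, the $X_i$ are independent real random variables, $u\ge1$, and the bound holds with probability at least $1-e^{-u}$.
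\begin{itemize}
\item[(H)] $|\sum_i(X_i-\E X_i)|\lesssim(u\sum_i\|X_i\|_{\psi_2}^2)^{1/2}$ \citep[Theorem 2.6.2 and Lemma 2.6.8]{vershynin2018}.
\item[(B)] If $\sum_i\E|X_i|^k\le k!\,Vb^{k-2}$ for all integers $k\ge2$, then $|\sum_i(X_i-\E X_i)|\lesssim\sqrt{Vu}+bu$ \citep[Theorem 2.10]{boucheron2013}.
\item[(N)] In a Euclidean space of dimension $q$, an $r$-separated subset of a ball of radius $R$ has at most $(1+2R/r)^q$ points. In particular, there is a set of at most $5^q\le e^{2q}$ unit vectors $\bv$ such that $\|\bw\|\le2\max_{\bv}\langle\bv,\bw\rangle$ for every $\bw$ \citep[Sections 4.2 and 4.4]{vershynin2018}.
\end{itemize}

\subsection{Proof of Proposition \ref{prop:pop}}
If a random variable $X$ has distribution function $F$, then $\E\phi(u-X)=F_h(u)-\tau$, where $F_h(u)=\int F(u-hw)K(w)\dd w$. If $F'$ is $l_0$-Lipschitz, then
\begin{equation}\label{eq:bias}
\sup_u|F_h(u)-F(u)|\le l_0k_2h^2/2,\qquad\int|F_h(u)-F(u)|\dd u\le k_2^{1/2}h .
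\end{equation}
The first bound follows from Taylor's formula and the symmetry of $K$. The second follows from $\int|F(u-hw)-F(u)|\dd u=h|w|$.

Take $F$ to be the distribution function of $\varepsilon^{(e)}$ given $\bx_{S^*}^{(e)}$, so that $F(0)=\tau$. For unit vectors $\bv$ supported in $S^*$, we get $|\bv^\top\bg^{(e)}(\bb^*)|\lesssim h^2\E|\bv^\top\bx^{(e)}|\lesssim h^2$. Hence $\sJ_h(\bb^*)\lesssim h^4$.

Next take $F$ to be the distribution function of $\varepsilon$ given $\bx$. With $\bd=\bb-\bb^*$ and $U=\bd^\top\bx$, the difference $\sR_h(\bb)-\sR_h(\bb^*)$ equals
\[
\E\int_0^U\{F_h(u)-\tau\}\dd u=\E[\{F(0)-\tau\}U]+\E\int_0^U\{F_h(u)-F(u)\}\dd u+D(\bd),
\]
where $D(\bd)=\E\int_0^U\{F(u)-F(0)\}\dd u$. The first term on the right vanishes, because $\bd$ is supported outside $G$. The second is at most $C(h\wedge h^2d)$ in absolute value, by \eqref{eq:bias}. For the third,
\[
D(\bd)\ge\frac{f_l}{2}\E U^2-\frac{l_0}{6}\E|U|^3\ge\frac{f_l\lambda_L}{4}d^2\qquad\text{if }d\le r_0,
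\]
where $r_0>0$ is a constant. Since $D$ is convex and $D(\boldsymbol0)=0$, for $d>r_0$ we have $D(\bd)\ge(d/r_0)D(r_0\bd/d)\gtrsim d$. Thus $D(\bd)\gtrsim d^2\wedge d$, which proves \eqref{eq:pop}.\qed

\subsection{Proof of Proposition \ref{prop:basic}}
Since $1\le\xi_t\le N/3$, we have $\log N\ge1$, and so $p+t\le\xi_t\le N$. For a parameter $\bb$, write $S=\supp(\bb)$, $\bd=\bb-\bb^*$ and $d=\|\bd\|_2$. Let $\bZ^*=\bZ(\bb^*)$.

\medskip\noindent\textit{Step 1: Rounding.} For each $S\subseteq[p]$, choose a maximal $N^{-5}$-separated subset of $\{\bb\in\Theta:\supp(\bb)=S\}$. Let $\cN$ be the union of these deterministic sets and $\{\bb^*\}$. By (N), $|\cN|\le1+2^p(1+2C_{n,p}N^5)^p$, so $\log|\cN|\lesssim\xi_t$.

The probability that some entry of some $\bx_i^{(e)}$ exceeds $\sqrt N$ in absolute value is at most $2Np\,e^{-N/C}\le e^{-t}$, because $\log(2Np)+t\le3\xi_t\le3cN$. Outside this event, all $\|\bx_i^{(e)}\|_2\le N$, so each $\hat\bg^{(e)}$ is bounded by $N$ and is $(k_uN^2/h)$-Lipschitz. Among vectors with a common support, $\hat\sQ_h$ is therefore Lipschitz with constant $N+2\gamma k_uN^3/h\lesssim\gamma N^4$. Every minimizer $\hat\bb$ is within $N^{-5}$ of some $\bb\in\cN$ with the same support, and this point satisfies
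\begin{equation}\label{eq:round}
\hat\sQ_h(\bb)\le\hat\sQ_h(\hat\bb)+C\gamma/N\le\hat\sQ_h(\bb^*)+C\gamma\eta^2 .
\end{equation}

\medskip\noindent\textit{Step 2: Concentration at fixed points.} We claim that, with probability at least $1-2e^{-t}$, for all $\bb\in\cN$ and all $T\subseteq S^*$,
\begin{align}
|(\hat\sR_h-\sR_h)(\bb)-(\hat\sR_h-\sR_h)(\bb^*)|&\lesssim\eta d,\label{eq:loss}\\
|\langle\bg(\bb)_S,\bZ(\bb)\rangle|&\lesssim\eta\,\sJ_h(\bb)^{1/2},\label{eq:cross}\\
\|\bZ(\bb)-\bZ^*\|&\lesssim\zeta d,\label{eq:incr}\\
\|\bZ^*_T\|^2&\lesssim|T|/n+(s^*+t)/N.\label{eq:noise}
\end{align}
Fix $\bb$ and $u\ge1$. Each of the next three scalar bounds fails with probability at most $e^{-u}$. First, $\ell_h$ is $1$-Lipschitz, so (H) bounds the left side of \eqref{eq:loss} by $Cd\sqrt{u/N}$. Second, $|\phi|\le1$, so for a fixed array $\bv$, (H) gives
\begin{equation}\label{eq:linear}
|\langle\bv,\bZ(\bb)\rangle|\lesssim\frac1N\Big(un\sum_{e\in\cE}\|\bv^{(e)}\|_2^2\Big)^{1/2}=\|\bv\|\sqrt{\frac uN}.
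\end{equation}
Third, fix $e$ and a unit vector $\bw\in\mathbb{R}^p$. Put $U=\bd^\top\bx^{(e)}$ and $Y=\phi(U-\varepsilon^{(e)})-\phi(-\varepsilon^{(e)})$, so that $|Y|\le k_u|U|/h$. Let $F$ be the distribution function of $\varepsilon^{(e)}$ given $\bx^{(e)}$. Since $\phi$ is monotone, Assumption~\ref{as4}(iii) gives $\E(|Y|\mid\bx^{(e)})=|F_h(U)-F_h(0)|\le f_u|U|$. By the Cauchy--Schwarz inequality and $k^k\le e^kk!$,
\[
\E|Y\bw^\top\bx^{(e)}|^k\le f_u(k_u/h)^{k-1}\E|U\bw^\top\bx^{(e)}|^k\le k!\,h(Cd/h)^k,\qquad k\ge2 .
\]
Thus (B), with $b=Cd/h$ and $V=nhb^2$, gives
\begin{equation}\label{eq:bern}
\big|\bw^\top\{\bZ^{(e)}(\bb)-\bZ^{(e)}(\bb^*)\}\big|\lesssim d\Big(\sqrt{\frac{u}{nh}}+\frac{u}{nh}\Big).
\end{equation}

Now take $u=t+2p+\log\{(m+2)|\cN|\}\lesssim\xi_t$, and use \eqref{eq:linear} with $\bv=\bg(\bb)_S$. A union bound over $\bb\in\cN$, over $e$, and over the $e^{2p}$ directions $\bw$ from (N) proves \eqref{eq:loss}--\eqref{eq:incr} with probability at least $1-e^{-t}$. For \eqref{eq:noise}, the arrays supported in $T$ form a space of dimension $m|T|$. Apply \eqref{eq:linear} at $\bb^*$ to the directions that (N) provides in this space, with $u=t+s^*+2m|T|$. Summed over the $2^{s^*}$ sets $T$, the failure probability is at most $e^{-t}$.

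\medskip\noindent\textit{Step 3: Expanding the square.} The rest is deterministic. Let $\bb\in\cN$ be the point in \eqref{eq:round}. At every point of $\cN$, \eqref{eq:cross} bounds the cross term of \eqref{eq:expand} in absolute value by $\sJ_h/2+C\eta^2$. Using this at $\bb$ and at $\bb^*$, together with $\sJ_h(\bb^*)\lesssim h^4$, we get
\begin{equation}\label{eq:pen}
\hat\sJ_h(\bb)-\hat\sJ_h(\bb^*)\ge\tfrac12\sJ_h(\bb)-C(\eta^2+h^4)-W,\qquad W:=\|\bZ^*_{S^*}\|^2-\|\bZ(\bb)_S\|^2 .
\end{equation}
We bound the deficit $W$ in two ways. By \eqref{eq:noise}, $W\le\|\bZ^*_{S^*}\|^2\lesssim s^*/n+t/N$. Alternatively, with $A=S^*\cap S$ and $T=S^*\setminus S$,
\[
W\le\|\bZ_T^*\|^2+\|\bZ_A^*\|^2-\|\bZ(\bb)_A\|^2\le\|\bZ_T^*\|^2+2\|\bZ^*_{S^*}\|\,\|\bZ(\bb)-\bZ^*\| .
\]
Each $j\in T$ contributes at least $\beta_{\min}^2$ to $d^2$, so $|T|\le\sqrt{s^*|T|}\le\sqrt{s^*}\,d/\beta_{\min}$. Hence \eqref{eq:incr} and \eqref{eq:noise} give $W\lesssim\eta^2+\vartheta d$. The two bounds together say that
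\[
W\lesssim\eta^2+\Big(\frac{s^*}{n}\wedge\vartheta d\Big).
\]
Substituting this, \eqref{eq:pen} and \eqref{eq:loss} into \eqref{eq:round} proves \eqref{eq:basic}.\qed

\subsection{Proof of Theorem \ref{thm:main}}
Let $\bb$ be the point given by Proposition~\ref{prop:basic}, and recall that $\eta^2\le c$.

Suppose that $\supp(\bb)$ meets $G$, so that $\sJ_h(\bb)\ge s_-$. The function $\sR_h$ is $\lambda_U^{1/2}$-Lipschitz, and $d\le2C_{n,p}$. For small $c$, \eqref{eq:basic} and \eqref{eq:cond} then give
\[
\frac{\gamma s_-}{2}\le(\lambda_U^{1/2}+C\eta)d+C\gamma\Delta\le4\lambda_U^{1/2}C_{n,p}+Cc\gamma s_-\le\Big(\frac14+Cc\Big)\gamma s_-,
\]
a contradiction. Hence $\supp(\hat\bb)=\supp(\bb)\subseteq G^c$.

We may therefore combine \eqref{eq:pop} with \eqref{eq:basic} to obtain
\[
d^2\wedge d\lesssim(h\wedge h^2d)+\eta d+\gamma(\eta^2+h^4)+\gamma\Big(\frac{s^*}{n}\wedge\vartheta d\Big).
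\]
Take the first entry of each minimum. Since $h^4\le\gamma\Delta\le M$, we get $d^2\wedge d\lesssim1+\eta d$. As $\eta$ is small, this forces $d\lesssim1$, and so $d^2\lesssim d^2\wedge d$. Now take the second entry of each minimum. This gives $d^2\lesssim\kappa_0d+\kappa_0^2$, and so $d\lesssim\kappa_0$. Because $N^{-5}\le\eta\le\kappa_0$, we conclude that $\|\hat\bb-\bb^*\|_2\le C\kappa_0$. If this bound is below $\beta_{\min}$, no coordinate of $\hat\bb$ in $S^*$ can vanish.\qed

\subsection{Proof of Corollary \ref{cor:FJ}}
The claim is void for $t<1$, so let $t\ge1$. The bandwidth conditions include $L^{-1}\sqrt{\gamma\xi_t/N}\le h\le L\gamma^{-1/2}$ for some fixed $L\ge1$. Take $M=L^4+2$, let $c$ be as in Theorem~\ref{thm:main}, and let $n\ge\gamma\xi_t/c$. Then $\xi_t\le cN$, $s^*\le p\le\xi_t$, $h\ge1/(MN)$, and $\gamma\Delta\le2\gamma\xi_t/n+L^4\le M$. The last two conditions of \eqref{eq:cond} follow from $s^*\le a'$ and $\gamma\ge\gamma^*$. Finally, since $t\ge1$ and $s^*/n+t/N\le a/n$, the quantity $\kappa_0$ is at most the sum of the first five terms in the definition of $\kappa$. Thus $\kappa_0\le5\kappa$, and both assertions follow from Theorem~\ref{thm:main}.\qed

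\end{document}
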